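# The Number of Outliers That $l_1$ Regression Corrects Is Hard to Approximate Within a Polynomial Factor, Unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of outliers that sparse regularization can correct depends on the principal angles $\theta_k$ between the regressor subspace and the $k$-dimensional outlier subspaces. Mitra, Veeraraghavan and Chellappa asked for efficient algorithms that bound these angles for a given $N\times D$ regressor matrix. We show that, unless FPT = W[1], no polynomial-time algorithm estimates the number of outliers that $l_1$ regression corrects within a factor $N^{c_0}$ on all matrices. Here $c_0>0$ is a small absolute constant. The same holds for the number guaranteed by the angles, for the null space constant, and for the $l_1/l_2$ distortion of a subspace. These results follow from one gap theorem, under the same assumption: for every $\eta\in(0,1)$ there is $c>0$ such that $\theta_k=0$ cannot be efficiently distinguished from $\sin\theta_r\ge (k/r)^\eta$ with $r\ge N^c k$. The reduction is deterministic. It stores a clique in a single function that is sparse in several bases, and its analysis uses the polynomial Freiman–Ruzsa theorem.**

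***Index Terms*—Hardness of approximation, null space property, principal angle, robust regression.**

## I. Introduction

Robust regression estimates $w\in\mathbb R^D$ from observations $y=Xw+s$, where the outlier vector $s\in\mathbb R^N$ is sparse but otherwise arbitrary. Since the training data fix $X$, theorems about random matrices do not tell the analyst how many outliers her own problem tolerates. That number has to be computed from $X$.

Mitra, Veeraraghavan and Chellappa [1] bounded it in terms of $\theta_k$, the smallest principal angle between $\mathrm{span}(X)$ and the subspaces spanned by $k$ coordinate vectors. They proved that $l_0$ regression corrects $k$ outliers when $\theta_{2k}>0$, and that $l_1$ regression does so when $\cos\theta_{2k}<2/3$. Because $\theta_k$ is a minimum over exponentially many subspaces, they resorted to experiments, and they proposed finding efficient upper and lower bounds on it.

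Hardness of exact computation says little about this proposal, since an estimate of the number of outliers within a logarithmic factor would already be useful. The known efficient certificates, however, can lose a power of $N$. In this paper we prove that a loss of this kind is unavoidable in the worst case, under a standard complexity assumption. Fig. 1 summarizes the results.

| Task | Gap | Status |
|---|---|---|
| Distinguish $\theta_k=0$ from $\sin\theta_r\ge(k/r)^\eta$ | $r\ge N^{c(\eta)}k$ | Hard unless FPT = W[1] (Theorem II.1) |
| Estimate the number of outliers that $l_1$ regression corrects | $N^{c_0}$ | Hard unless FPT = W[1] (Corollary II.1) |
| Estimate the squared $l_1/l_2$ distortion | $N^{c_0}$ | Hard unless FPT = W[1] (Corollary II.1) |
| Estimate the squared $l_1/l_2$ distortion | $\sqrt N$ | Polynomial time (known, Proposition II.1) |

Fig. 1. What can be computed about a given regressor matrix.

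### A. Contributions

- Assuming FPT ≠ W[1], we show that two kinds of matrices cannot be efficiently told apart. On the first kind, no estimator corrects $k/2$ outliers. On the second, the principal angles guarantee that $l_1$ regression corrects $kN^{\Omega(1)}$ outliers.
- Under the same assumption, we deduce that the best polynomial-time approximation factor for the $l_1/l_2$ distortion of a subspace is $N^{\Theta(1)}$.
- We prove an uncertainty principle (Lemma III.2) that lets one function store $m$ labels, on a domain whose size is a fixed power of the number of possible labels once that number is large in terms of $m$.

### B. Prior Work

Efficiently verifiable conditions for $l_1$ recovery were developed by Juditsky and Nemirovski [2] and by d'Aspremont and El Ghaoui [3]. Exact computation of null space and restricted isometry constants is NP-hard [4]. Approximate certification of restricted isometry is also hard, in the worst case [5] and under planted subgraph assumptions [6]. Those results concern a sufficient condition for recovery, whose failure need not mean that recovery fails.

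The closest work is on sparse vectors in real subspaces. Bhattiprolu, Guruswami, Lee and Ren [7] proved inapproximability of the sparsest vector, which determines the tolerance of $l_0$ regression. To say something about $l_1$ regression, one must also exclude approximately sparse vectors. Bhattiprolu [8] recently proved inapproximability of the $l_1/l_2$ distortion by a randomized reduction. To our knowledge, no hardness factor polynomial in $N$ was known under a standard worst-case assumption, either for the distortion or for the tolerance of $l_1$ regression.

Several of our ingredients come from elsewhere. Indicators of subgroups are the extremal functions of the Donoho–Stark uncertainty principle [9]. Storing a long witness in a vector of moderate dimension is the idea behind the quantum-proof reductions of [10], [11]. The combination of the Balog–Szemerédi–Gowers and polynomial Freiman–Ruzsa theorems has been used to test stabilizer states [12]. Lemma III.1 is related to Kneser's theorem for products of codes [13], and it uses the multiplicativity test of long codes [14].

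### C. Outline of the Paper

Section II defines the quantities of interest, states the main theorem and derives its consequences. Section III proves the theorem. Section IV discusses its limits.

## II. Estimating the Number of Correctable Outliers

Let $X\in\mathbb R^{N\times D}$ have full column rank, with $N>D\ge1$, and let $V=\mathrm{span}(X)$. Write $v_T$ for the restriction of $v$ to an index set $T$. The angle of [1] satisfies

$$\sin\theta_k=\min_{0\ne v\in V}\ \min_{|T|\le k}\frac{\|v_{T^c}\|_2}{\|v\|_2}. \tag{1}$$

### A. Three Counts of Outliers

For $p\in\{0,1\}$, let $k_p$ be the largest $k$ such that $w$ is the unique minimizer of $\|y-Xw'\|_p$ whenever $y=Xw+s$ and $\|s\|_0\le k$. Also define

$$k_\theta=\frac14\max_{1\le r\le N} r\sin^2\theta_r,\qquad \varrho=\min_{0\ne v\in V}\frac{\|v\|_1}{\|v\|_2},\qquad \alpha_k=\max_{0\ne v\in V}\ \max_{|T|\le k}\frac{\|v_T\|_1}{\|v\|_1}.$$

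The *distortion* of $V$ is $\sqrt N/\varrho$, and $\alpha_k$ is its *null space constant*. The following standard inequalities show that $k_\theta$ is a number of outliers guaranteed by the angles.

*Fact II.1:* We have $k_\theta\le\varrho^2/4\le 1+k_1\le 1+k_0$ and $\alpha_k\le\sqrt k/\varrho$. If $\theta_k=0$, then $\varrho^2\le k$, $\alpha_k=1$ and $k_0<k/2$.

*Proof:* Let $T$ index the $r$ largest entries of $v\in V$. Every other entry has magnitude at most $\|v\|_1/r$, so

$$\sin^2\theta_r\,\|v\|_2^2\le\|v_{T^c}\|_2^2\le\|v\|_1^2/r.$$

Hence $k_\theta\le\varrho^2/4$. Cauchy–Schwarz gives $\alpha_k\le\sqrt k/\varrho$.

If $j<\varrho^2/4$, then $\alpha_j<1/2$. For $j$-sparse $s$ and $0\ne v\in V$, this gives $\|s+v\|_1\ge\|s\|_1+(1-2\alpha_j)\|v\|_1>\|s\|_1$. Thus $k_1\ge\varrho^2/4-1$.

A nonzero $2j$-sparse vector of $V$ is a difference of two $j$-sparse vectors, which no estimator can tell apart. If there is no such vector, $l_0$ regression corrects $j$ outliers. So $k_1\le k_0$, and $k_0$ is the largest $j$ with $\theta_{2j}>0$. Finally, $\theta_k=0$ means that $V$ contains a nonzero $k$-sparse vector, which gives the remaining claims. ∎

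### B. The Main Theorem

In *multicolored clique*, we are given a graph on $\nu$ vertices, partitioned into $m$ color classes, and we ask for a clique with one vertex of each color. The assumption FPT ≠ W[1] says that no algorithm solves this problem in time $f(m)\nu^{O(1)}$ with $f$ computable. It follows from the exponential time hypothesis (ETH), which also rules out 3-coloring $p$-vertex graphs in time $2^{o(p)}$ [15].

*Theorem II.1:* For every $\eta\in(0,1)$ there is $c>0$ with the following property. Suppose we are given an integer matrix $X$ of full column rank with $N>D$, and positive integers $k,r$ with $N^ck\le r\le N$. Unless FPT = W[1], no polynomial-time algorithm distinguishes the cases

$$\text{(A)}\quad\theta_k=0,\qquad\qquad\text{(B)}\quad\sin\theta_r\ge(k/r)^\eta. \tag{2}$$

Under ETH, no algorithm distinguishes them in time $\ell^{o(\log\log\ell)}$, where $\ell$ is the input length.

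*Corollary II.1:* There is an absolute constant $c_0>0$ such that, unless FPT = W[1], none of

$$k_\theta,\qquad 1+k_1,\qquad 1+k_0,\qquad\varrho^2,\qquad\alpha_k\ \ (k\text{ part of the input})$$

can be approximated within a factor $N^{c_0}$ in polynomial time.

*Proof:* Take $\eta=1/4$ and use Fact II.1. In case (A), the first four quantities are at most $k$, and $\alpha_k=1$. In case (B), $r\sin^2\theta_r\ge k\sqrt{r/k}\ge kN^{c/2}$. The first four quantities are then at least $kN^{c/2}/4$, and $\alpha_k\le N^{-c/4}$. For large $N$, an approximation within $N^{c/9}$ separates the two cases. ∎

### C. What Linear Programming Achieves

The following bound is known (see [2] for the underlying certificate). It shows that a power of $N$ is the correct order of the approximation factor for the distortion.

*Proposition II.1:* The number $\kappa=\max\{\|v\|_\infty:v\in V,\ \|v\|_1\le1\}$ can be computed by $N$ linear programs, and $1/\kappa\le\varrho^2\le\sqrt N/\kappa$.

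*Proof:* Maximize each coordinate of $v$ separately. The inequalities $\|v\|_\infty^2\le\|v\|_2^2\le\|v\|_\infty\|v\|_1$ give $\varrho\le1/\kappa\le\varrho^2$. Also $\varrho\le\sqrt N$. ∎

## III. Proof of the Main Theorem II.1

We will store a clique in a perfect matching between two sets of $n$ coordinates, where $n=O(\log\nu)$ for fixed $m$. There are $n!$ matchings, which leaves room for all $m$ vertices. Yet each matching is represented by a function on only $5^{2n}$ points, the indicator of the vectors whose matched coordinates are equal. Each stored vertex is read off by asking in which basis this function is sparse. The main work is to show that functions which pass the tests of two conflicting vertices have nearly disjoint supports, even when polynomially more nonzero entries are allowed.

### A. Notation and Two Cited Results

Let $\Gamma=\mathbb F_5^{2n}$ and $M=5^n$. Let $\omega$ be any primitive fifth root of unity. The Fourier transform

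$$Fg(\xi)=M^{-1}\sum_{u\in\Gamma}\omega^{\xi\cdot u}g(u) \tag{3}$$

is unitary. Norms use counting measure, and $\|\cdot\|$ means $\|\cdot\|_2$. For a nonnegative function $\mu$ we write $\mu(S)=\sum_{u\in S}\mu(u)$.

Put $\sigma_i=1$ for $i\le n$ and $\sigma_i=-1$ for $i>n$. For $z\in\{0,1\}^{2n}$, define the polynomials

$$P(u)=\sum_{i=1}^{2n}\sigma_iu_i^3,\qquad Q_z(u)=\sum_{i=1}^{2n}\sigma_iz_iu_i^2. \tag{4}$$

We write $Q_{\mathbf 1}$ when $z$ is the all-ones vector. We say that $z$ and $z'$ *conflict* if they agree in the last $n$ coordinates and differ in at least $n/4$ of the first $n$.

Let $E(S)$ be the number of solutions of $u_1+u_2=u_3+u_4$ in a set $S$. Our first cited result combines the Balog–Szemerédi–Gowers theorem [16] with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [17].

*Fact III.1:* There is an absolute positive integer $C_0$ with the following property. If $S\subseteq\Gamma$ is nonempty and $E(S)\ge|S|^3/L$ with $L\ge2$, then some affine subspace $W$ satisfies $|W|\le|S|$ and $|S\cap W|\ge|S|/L^{C_0}$.

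The second is the comparison of slice rank and analytic rank, due to Cohen and Moshkovitz [18] and to Adiprasito, Kazhdan and Ziegler [19].

*Fact III.2:* Let $\mathcal T$ be a trilinear form on a finite-dimensional $\mathbb F_5$-space $H$, with $\mathbb E_{h,h',h''\in H}\,\omega^{\mathcal T(h,h',h'')}\ge5^{-a}$. Then $\mathcal T$ is a sum of at most $9a$ terms, each a linear form in one argument times a bilinear form in the other two. In particular, $\mathcal T$ vanishes identically on a subspace of codimension at most $9a$.

### B. A Large Subspace Cannot Pass Conflicting Tests

*Lemma III.1:* Let $\epsilon=1/50000$, and let $z,z'$ conflict. There is no affine subspace $W\subseteq\Gamma$ of dimension at least $(1-\epsilon)n$ such that

$$\max_{\xi\in\Gamma}\left|\mathbb E_{u\in W}\,\omega^{R(u)+\xi\cdot u}\right|\ge5^{-\epsilon n}\qquad\text{for every }R\in\{P,Q_{\mathbf 1},Q_z,Q_{z'}\}. \tag{5}$$

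*Proof:* Suppose that $W$ exists, and let $H_0$ be its linear part. Products of vectors below are taken coordinatewise, and $[u,v]=\sum_i\sigma_iu_iv_i$. This bilinear form is nondegenerate.

*Step 1: Exact identities.* By $j$ applications of Cauchy–Schwarz, the $2^j$-th power of the left side of (5) is at most the average of $\omega$ raised to the $j$-th difference of the exponent, with directions in $H_0$. The second difference of $Q_t$ is $2[th,h']$. The third difference of $P$ is $6[hh',h'']=[hh',h'']$. The linear term disappears in both cases.

The average of $\omega$ raised to a bilinear form of rank $a$ is $5^{-a}$. So each of the three forms $[th,h']$, for $t\in\{\mathbf 1,z,z'\}$, has rank at most $4\epsilon n$ on $H_0$. By Fact III.2, the trilinear form vanishes on a subspace of codimension at most $72\epsilon n$. Intersect that subspace with the three radicals. We obtain a subspace $H$ of dimension $n-\Delta$, with $\Delta\le85\epsilon n$, such that

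$$[hh',h'']=0,\qquad[th,h']=0\qquad\text{for all }h,h',h''\in H,\ t\in\{\mathbf 1,z,z'\}. \tag{6}$$

Thus $H\subseteq H^\perp$, so $\Delta\ge0$ and $\dim H^\perp=n+\Delta$. Also, the product of any two vectors of $H$ lies in $H^\perp$.

*Step 2: $H$ is nearly closed under multiplication.* Choose a set $I$ of $n-\Delta$ coordinates such that restriction $H\to\mathbb F_5^I$ is bijective. The space $Y=\{q\in H^\perp:q_I=0\}$ has dimension $2\Delta$.

Given $u,v\in H$, let $x\in H$ agree with $uv$ on $I$, and put $q=uv-x\in Y$. We claim that

$$|\mathrm{supp}\,q|\le6\Delta. \tag{7}$$

The map $h\mapsto uh$ sends $H$ into $H^\perp$. Hence $uh\in H$ for all $h$ in a subspace of $H$ of codimension at most $2\Delta$. For such $h$, the vector $qh=v(uh)-xh$ lies in $H^\perp$ and vanishes on $I$, so it lies in $Y$. Therefore $\dim(qH)\le4\Delta$.

Equivalently, the restriction of $H$ to $Z=\mathrm{supp}\,q$ has dimension at most $4\Delta$. The vectors of $H^\perp$ supported on $Z$ thus form a space of dimension at least $|Z|-4\Delta$. Since $Z\cap I=\emptyset$, this space lies in $Y$. This proves (7).

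*Step 3: Most coordinates are copies.* Fix a coordinate $i$, and write $u_i=\sum_{j\in I}\lambda_ju_j$ for $u\in H$. Then $q_i$ is a bilinear form in $(u_I,v_I)$, with matrix $\lambda\lambda^T-\mathrm{diag}(\lambda)$. This matrix is zero only if $\lambda$ is zero or a standard basis vector. Otherwise, $q_i\ne0$ with probability at least $16/25$ for uniform $u,v\in H$. By (7), at most $12\Delta$ coordinates are of this last kind.

If $\lambda=0$, then the $i$-th standard basis vector lies in $Y$, so there are at most $2\Delta$ such coordinates. Hence, outside a set $B$ of at most $14\Delta$ coordinates, the coordinates split into classes $C_j\ni j$, for $j\in I$, on which every vector of $H$ is constant.

*Step 4: Most classes are pairs that cross the two halves.* For $t\in\{\mathbf 1,z,z'\}$, identity (6) gives

$$\sum_{j\in I}\Big(\sum_{i\in C_j}\sigma_it_i\Big)u_jv_j=-\sum_{i\in B}\sigma_it_iu_iv_i\qquad(u,v\in H).$$

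The right side has rank at most $14\Delta$. So at most $14\Delta$ coefficients on the left are nonzero.

Call a class *good* if its coefficient vanishes for all three choices of $t$. There are at least $n-43\Delta$ good classes. Taking $t=\mathbf 1$ shows that each has at least two elements. Since there are $2n$ coordinates, at most $86\Delta$ good classes have three or more elements. Thus at least $n-129\Delta$ good classes are pairs.

A good pair $\{i,i'\}$ has $\sigma_i+\sigma_{i'}=0$, so we may take $i\le n<i'$. The other two conditions, and the agreement of $z$ and $z'$ on the last $n$ coordinates, give $z_i=z_{i'}=z'_{i'}=z'_i$. So $z$ and $z'$ differ in at most $129\Delta\le129\cdot85\,\epsilon n<n/4$ coordinates, a contradiction. ∎

### C. The Uncertainty Principle

*Definition III.1:* A function $g:\Gamma\to\mathbb C$ has *type $z$ at level $(K,\tau)$* if $\|g\|\le1$ and each of the five functions

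$$g,\qquad Fg,\qquad F(\omega^Pg),\qquad F(\omega^{Q_{\mathbf 1}}g),\qquad F(\omega^{Q_z}g) \tag{8}$$

has norm at most $\tau$ outside some set of at most $KM$ points. The five sets may differ.

*Lemma III.2:* For every $\zeta\in(0,1)$ there are $\gamma\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, $K=5^{\lfloor\gamma n\rfloor}$ and $\tau=K^{-\zeta}$. If $g$ and $g'$ have conflicting types at level $(K,\tau)$, then

$$\sum_{u\in\Gamma}\min\{|g(u)|^2,|g'(u)|^2\}\le4\tau. \tag{9}$$

*Proof:* Set

$$A=11C_0+3,\qquad L=\lceil(8A+8)/\zeta\rceil,\qquad A'=(2A+2)(2+10^L)+4,\qquad\gamma=\epsilon/A',$$

with $\epsilon$ as in Lemma III.1. We take $n_0$ so large that $K$ exceeds any constant depending on $\zeta$ that is needed below. Let the types be $z,z'$, and suppose that (9) fails. We will find a subspace that contradicts Lemma III.1.

*Step 1: Bounded approximations.* Restrict $Fg$ to its set of at most $KM$ points and apply $F^{-1}$. Call the result $a$. In the same way, obtain $a_R$ from $F(\omega^Rg)$ for $R\in\{P,Q_{\mathbf 1},Q_z\}$. Define $a'$ and $a'_R$ from $g'$, with $z'$ in place of $z$.

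Each of these functions has norm at most $1$. By Cauchy–Schwarz, each has the form

$$\sum_\xi c_\xi\,\omega^{\xi\cdot u}\qquad\text{with}\qquad\sum_\xi|c_\xi|\le\sqrt{K/M}. \tag{10}$$

Define

$$\mu=\min\{|a|^2,|a'|^2\},\qquad\psi=\sum_R|\omega^Ra-a_R|^2+\sum_R|\omega^Ra'-a'_R|^2,$$

where each sum has three terms. We have $\|a-g\|\le\tau$ and $\|a_R-\omega^Rg\|\le\tau$, and likewise for $g'$. Together with (10), this gives

$$\psi(\Gamma)\le24\tau^2,\qquad\max_u\psi(u)\le24K/M. \tag{11}$$

Since (9) fails, the triangle inequality gives $\sqrt{\mu(\Gamma)}\ge2\sqrt\tau-2\tau\ge\sqrt\tau$. Hence $\tau\le\mu(\Gamma)\le1$.

*Step 2: Covering by affine subspaces.* Let $T$ be a set of at most $KM$ points outside which $g$ has norm at most $\tau$. Then $\mu(T^c)\le4\tau^2\le\tau/4$.

Let $S\subseteq T$ satisfy $\mu(S)\ge\tau/4$. By Parseval's identity and Hölder's inequality,

$$\tau/4\le\langle a1_S,a\rangle\le\|F(a1_S)\|_4\,\|Fa\|_{4/3}\le\|F(a1_S)\|_4\,(KM)^{1/4}.$$

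Expanding the fourth power and using $|a|^2\le K/M$ gives $\|F(a1_S)\|_4^4\le M^{-2}(K/M)^2E(S)$. Therefore

$$E(S)\ge\frac{\tau^4M^3}{256K^3}\ge\frac{M^3}{K^8}\ge\frac{|S|^3}{K^{11}}.$$

Since $E(S)\le|S|^3$, we also have $|S|\ge M/K^3$. By Fact III.1, some affine subspace $W$ has $|W|\le KM$ and $|S\cap W|\ge M/K^A$.

Start with $S=T$ and remove such intersections until $\mu(S)<\tau/4$. There are at most $K^{A+1}$ removals, and the removed points have $\mu$-mass at least $\tau/2$. Define the integer $d$ by $5^d=M/K^A$. Split each subspace used into at most $K^{A+1}$ parallel affine subspaces of dimension $d$.

Put $\Lambda=K^{2A+2}$. We now have at most $\Lambda$ disjoint sets $S_j$, each inside a coset of a $d$-dimensional linear subspace $H_j$. Discard those with $\mu(S_j)<\tau/(4\Lambda)$. The remaining sets satisfy

$$\mu(S_j)\ge\Lambda^{-2},\qquad\sum_j\mu(S_j)\ge\tau/4. \tag{12}$$

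*Step 3: Making the cover nearly disjoint.* The cosets may overlap, and $\psi$ may be concentrated on the overlaps. We deal with this by growing balls. Put

$$\mathrm{dist}(i,j)=d-\dim(H_i\cap H_j),\qquad\rho_t=10^t\log_5\Lambda,\qquad\mu_t(j)=\sum_{i:\ \mathrm{dist}(i,j)\le\rho_t}\mu(S_i).$$

By (12), $\Lambda^{-2}\le\mu_0(j)\le\dots\le\mu_L(j)\le1$. So each $j$ has some $t\in\{0,\dots,L-1\}$ with

$$\mu_{t+1}(j)\le\Lambda^{2/L}\mu_t(j)\le\tau^{-1/2}\mu_t(j). \tag{13}$$

Fix $t$ such that the indices satisfying (13) have total mass at least $\tau/(4L)$. Among these indices, choose a maximal family $J$ whose pairwise distances exceed $\rho_{t+1}$. By maximality, $\sum_{j\in J}\mu_{t+1}(j)\ge\tau/(4L)$.

For $j\in J$, let $\Omega_j$ be the union of all cosets of $H_j$ that meet some $S_i$ with $\mathrm{dist}(i,j)\le\rho_t$. Each such $S_i$ meets at most $5^{\rho_t}$ cosets of $H_j$. So $\Omega_j$ consists of at most $\Lambda5^{\rho_t}$ cosets. By (13),

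$$\sum_{j\in J}\mu(\Omega_j)\ge\sum_{j\in J}\mu_t(j)\ge\frac{\tau^{3/2}}{4L}\ge101\tau^2. \tag{14}$$

For distinct $j,j'\in J$, a coset of $H_j$ and a coset of $H_{j'}$ share at most $5^{d-\rho_{t+1}}$ points. Hence

$$|\Omega_j\cap\Omega_{j'}|\le\Lambda^2\,5^{d+2\rho_t-\rho_{t+1}}\le M\Lambda^{-6}.$$

By inclusion–exclusion and (11),

$$\sum_{j\in J}\psi(\Omega_j)\le\psi(\Gamma)+\sum_{j<j'}\psi(\Omega_j\cap\Omega_{j'})\le24\tau^2+24K\Lambda^{-4}\le25\tau^2. \tag{15}$$

*Step 4: One coset passes all the tests.* The sets $\Omega_j$ consist of at most $\Lambda^{2+10^L}$ cosets in total. By (14) and (15), one of these cosets, $W$, satisfies

$$\mu(W)-4\psi(W)\ge\beta:=\tau^2\Lambda^{-2-10^L}.$$

In particular, $\|a1_W\|^2\ge\beta$ and $\|(\omega^Ra-a_R)1_W\|\le\|a1_W\|/2$ for each $R\in\{P,Q_{\mathbf 1},Q_z\}$. It follows that

$$\Big|\sum_{u\in W}\omega^{R(u)}a(u)\overline{a_R(u)}\Big|\ge\tfrac12\|a1_W\|^2\ge\beta/2.$$

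By (10), $a\overline{a_R}$ is a combination of characters whose coefficients have total magnitude at most $K/M$. Since $|W|\le M$, some $\xi$ satisfies

$$\left|\mathbb E_{u\in W}\,\omega^{R(u)+\xi\cdot u}\right|\ge\frac{\beta}{2K}\ge K^{-A'}\ge5^{-\epsilon n}.$$

The same argument with $a'$ gives this bound for $R=Q_{z'}$, on the same coset. Finally, $\dim W=d\ge(1-\epsilon)n$. This contradicts Lemma III.1. ∎

### D. The Reduction

*Proof of Theorem II.1:* Take an instance of multicolored clique with $\nu$ vertices and $m\ge2$ colors. We may assume that every edge joins different colors and that every pair of colors is joined by some edge.

*Parameters.* Apply Lemma III.2 with $\zeta=\eta/2$. Let $n=\lceil C(4^m+\log_2\nu)\rceil$, and let $M,K,\tau$ be as above. The constant $C$ depends only on $\eta$. We take it large enough that $n\ge n_0$ and

$$\nu\le2^{n/6},\quad30\nu^2\le5^n,\quad(n+1)^{2^m}\le5^n,\quad K\ge5^{\gamma n/2},\quad K^{\eta/2}>16\nu^{10}+45m^2. \tag{16}$$

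Set $k=15m^2M$ and $r=KM$.

Give each vertex $v$ a word $\phi(v)\in\{0,1\}^n$, so that distinct words differ in at least $n/4$ places. The greedy Gilbert–Varshamov construction finds at least $2^{n/6}$ such words in time $2^{O(n)}$.

Let $\mathcal B$ be the set of matrices in $\{0,1\}^{n\times m}$ whose rows are in lexicographic order. Then $|\mathcal B|\le(n+1)^{2^m}$. For $b\in\mathcal B$ and a vertex $v$ of color $j$, let $z_b(v)\in\{0,1\}^{2n}$ consist of $\phi(v)$ followed by the $j$-th column of $b$. If $v\ne v'$ have the same color, then $z_b(v)$ and $z_b(v')$ conflict.

*Rational coordinates.* Let $\mathbb A=\{x\in\mathbb R^5:\sum_ix_i=0\}$. In the construction, functions take values in $\mathbb A$, and $\omega$ acts as the cyclic shift of $\mathbb R^5$. Then (3) and multiplication by $\omega^R$ are linear maps with rational matrices. The complexification of $\mathbb A$ is an orthogonal sum of four eigenlines of the shift. On each of them the shift is a primitive fifth root of unity, so the lemmas apply to each eigenline separately.

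*The regressor subspace.* Call a family of functions $g_e:\Gamma\to\mathbb A$, indexed by the edges, *balanced* if there is a function $f$ such that

$$\sum_{e\text{ joining colors }i,j}g_e=f\qquad\text{for all }i<j. \tag{17}$$

Fix $b\in\mathcal B$. For each edge $e=\{v,v'\}$, list the six functions

$$g_e,\quad Fg_e,\quad F(\omega^Pg_e),\quad F(\omega^{Q_{\mathbf 1}}g_e),\quad F(\omega^{Q_{z_b(v)}}g_e),\quad F(\omega^{Q_{z_b(v')}}g_e). \tag{18}$$

Concatenate these lists over all edges. Each function value occupies a *block* of five real coordinates. As the family ranges over all balanced families, the resulting vectors form a linear space $V_b$.

Let $V=\bigoplus_{b\in\mathcal B}V_b$, with the summands on disjoint coordinates. This space is nonzero, because every pair of colors has an edge. It is proper, because each block sums to zero. Let the columns of $X$ be an integer basis of $V$, found by Gaussian elimination.

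By (16), $M^2\le N\le30\nu^2M^2|\mathcal B|\le5^{4n}$. The construction takes time $5^{O(n)}$. Also $r\le N$, and

$$r/k=K/(15m^2)\ge\sqrt K\ge N^{c},\qquad\text{where }c=\gamma/16.$$

*A clique gives case (A).* Let $v_1,\dots,v_m$ be a clique, with $v_j$ of color $j$. Form the matrix with columns $\phi(v_1),\dots,\phi(v_m)$, and sort its rows to obtain $b\in\mathcal B$. Let the permutation $\pi$ send each row index to its position after sorting. Define

$$H=\{u\in\Gamma:\ u_{n+\pi(i)}=u_i\text{ for }i=1,\dots,n\}.$$

On $H$, the terms with indices $i$ and $n+\pi(i)$ cancel in $P$, in $Q_{\mathbf 1}$ and in every $Q_{z_b(v_j)}$. So all these polynomials vanish on $H$.

Pick $0\ne x\in\mathbb A$. Put $g_e=x1_H$ for the edges of the clique, and $g_e=0$ for all other edges. This family is balanced. For a clique edge, each function in (18) equals $x1_H$ or $F(x1_H)$. The first is supported on $H$ and the second on the annihilator of $H$, and both sets have $M$ points. We obtain a nonzero vector of $V_b$ with at most $5\cdot6\binom m2M\le k$ nonzero coordinates. Thus $\theta_k=0$.

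*No clique gives case (B).* Fix $b$. First consider a complex-valued balanced family, with $\omega$ a primitive fifth root of unity and $\sum_e\|g_e\|^2=1$. Its concatenated list has norm $\sqrt6$. We claim that this list has norm greater than $\tau$ outside every set of at most $r$ entries.

Suppose not. Then each $g_e$ has type $z_b(v)$ at level $(K,\tau)$ for both endpoints $v$ of $e$. Say that two edges *clash* if they have distinct endpoints of the same color. By Lemma III.2, (9) holds for the functions of any two clashing edges.

Fix $u\in\Gamma$ with $G(u):=\max_e|g_e(u)|>0$, and let $e_0$ attain the maximum. We show that some clashing pair $e,e'$ satisfies

$$\min\{|g_e(u)|,|g_{e'}(u)|\}\ge G(u)/(2\nu^2). \tag{19}$$

Any other edge with the same two colors as $e_0$ clashes with $e_0$. If one of these has magnitude at least $G(u)/(2\nu^2)$ at $u$, we are done. Otherwise, (17) gives $|f(u)|\ge G(u)/2$. By (17) again, every pair of colors then has an edge of magnitude at least $G(u)/(2\nu^2)$ at $u$. Select one such edge for each pair. If no two selected edges clashed, they would form a multicolored clique. This proves (19).

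There are at most $\nu^2$ edges and at most $\nu^4$ clashing pairs. Summing over $u$ and using (19), (9) and (16), we get

$$1=\sum_e\|g_e\|^2\le\nu^2\sum_uG(u)^2\le\nu^2\cdot4\nu^4\cdot\nu^4\cdot4\tau=16\nu^{10}\tau<1.$$

This contradiction proves the claim.

Now let $v\in V$, and let $T$ be a set of at most $r$ real coordinates. Enlarge $T$ to a union of at most $r$ blocks. Decompose $v$ over $b\in\mathcal B$ and over the four eigenlines. Squared norms add under this decomposition, both in total and outside the chosen blocks. Applying the claim to each nonzero component, after scaling, gives $\|v_{T^c}\|\ge\tau\|v\|/\sqrt6$. By (1) and (16),

$$\sin\theta_r\ge\frac{K^{-\eta/2}}{\sqrt6}\ge\Big(\frac{15m^2}{K}\Big)^\eta=(k/r)^\eta.$$

*Running time.* The reduction takes time $5^{O(n)}=2^{O(4^m)}\nu^{O(1)}$, with implied constants that depend only on $\eta$. A polynomial-time algorithm for (2) would therefore give FPT = W[1].

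For the statement under ETH, take a 3-coloring instance with $p$ vertices. Split its vertices into $m=\lfloor(\log_2p)/3\rfloor$ nearly equal groups. Let the $j$-th color class consist of the proper 3-colorings of group $j$, and join colorings of different groups when they are compatible. The resulting graph has a multicolored clique exactly when the instance is 3-colorable.

Here $\log\nu=O(p/m)$ and $4^m\le p^{2/3}$. So the reduction has running time and output length $2^{O(p/\log p)}$. An algorithm for (2) running in time $\ell^{o(\log\log\ell)}$ would then decide 3-colorability in time $2^{o(p)}$, contrary to ETH. ∎

## IV. Discussion

We studied whether the number of outliers tolerated by a given regressor matrix can be estimated efficiently. Unless FPT = W[1], every polynomial-time method, greedy or convex, is off by a power of $N$ on some matrices. This holds even when the alternative to a large guarantee for $l_1$ regression is that the parameters are not identifiable at all. Proposition II.1 shows that, for the distortion, a power of $N$ is also achievable.

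The result has three limits. First, our exponent is very small, and the best exponent remains unknown. Second, the assumption is stronger than P ≠ NP. A matching holds only about $n\log n$ bits while $N=2^{\Theta(n)}$, so this construction does not give NP-hardness. Third, the angle in case (B) is bounded below by an arbitrarily small power of $k/r$, and not by a constant. That suffices for Corollary II.1, but it leaves open whether the particular condition $\cos\theta_{2k}<2/3$ of [1] is hard to certify with a polynomial loss in $k$.
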